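# A Plateau in the Scenario Lower Bounds for Robust Surgery Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best lower bound $v_K$ that a master problem with $K$ scenarios can give for the two-stage robust surgery scheduling problem (*2SRSSP*). We assume that a full session of overtime costs at least as much as opening a room. Fix the cost ratio, the fraction of surgeries that may run long, and a relative accuracy. We prove that, on every instance with sufficiently large workload, a constant number of well-chosen scenarios is as good, to that accuracy, as any number up to a threshold that is exponential in the workload. Throughout this range, $v_K$ is close to the value of *randomized* scheduling, which can be far below the robust optimum. Where the two values are separated by more than the stopping tolerance, Column and Constraint Generation (`C&CG`) needs exponentially many scenarios, however they are selected. For a fixed mix of finitely many surgery types with positive nominal durations, we also determine the limit of $v_K$ per surgery at every exponential growth rate of $K$.

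## 1 Introduction

A robust operating room (OR) schedule must perform well whichever surgeries run long. A standard way to prove that such a schedule is nearly optimal is to exhibit a list of scenarios against which no schedule does much better. `C&CG` builds this list one scenario at a time.

Bansal et al. (preprint) give monolithic mixed integer linear programming (MILP) formulations for *2SRSSP* and strengthen them with a number of scenarios fixed in advance. In their experiments, reserving 25 scenarios improves the root bounds considerably, reserving 50 or 75 brings no clear further benefit, and `C&CG` often stops at the time limit with a gap of several percent. These observations lead us to ask what $K$ scenarios can prove when they are chosen as well as possible.

We show that the best bound rises quickly to a plateau and stays there for exponentially long. The height of the plateau is the optimal cost for a planner who may draw the schedule at random and conceal the draw from the adversary.

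### 1.1 Problem statement

A set $N$ of $n$ surgeries is to be assigned to at most $m$ ORs of capacity $U$. Surgery $i$ has nominal duration $d_i^l\ge0$ and maximum deviation $d_i^\circ\ge0$. Opening an OR costs $c^f$, and a unit of overtime costs $c^\circ$. We measure time in units of $U$ and cost in units of $c^f$, and write
$$a_i=d_i^l/U,\qquad b_i=d_i^\circ/U,\qquad s_i=a_i+b_i,\qquad \rho=c^\circ U/c^f .$$
For $B\subseteq N$, we let $a(B)=\sum_{i\in B}a_i$, and similarly for $b$ and $s$. We call $D=s(N)$ the *workload*. Throughout, we assume that $\rho\ge1$ and $D\ge1$. Otherwise, opening a single OR is optimal in every scenario.

A *schedule* $P$ is a partition of $N$ into at most $m$ sets. A *scenario* is a set $S\subseteq N$ of at most $\tau$ extended surgeries, where $1\le\tau\le n$. With $\ell(B,S)=a(B)+b(B\cap S)$, the cost is
$$C(P,S)=|P|+\rho\sum_{B\in P}\big(\ell(B,S)-1\big)^+=|P|+\rho\Big[\ell(N,S)-\sum_{B\in P}\min\{1,\ell(B,S)\}\Big].\tag{1}$$
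We also use (1) for sets $S$ that exceed the budget $\tau$. We compare three values:
$$v^*=\min_P\max_S C(P,S),\qquad v_K=\max_{S_1,\dots,S_K}\min_P\max_{k}C(P,S_k),\qquad v^R=\min_{\mathcal P}\max_S\ \mathbb E_{P\sim\mathcal P}\,C(P,S),$$
where $\mathcal P$ ranges over probability distributions on schedules.

The first is the optimal value of *2SRSSP*. The second is the largest optimal value of a `C&CG` master problem with $K$ scenarios, solved as an integer program. The third is the *randomized value*. By the minimax theorem, some random scenario $S$ satisfies $\mathbb E\,C(P,S)\ge v^R$ for every $P$.

Let $W_k$ be $a(N)$ plus the sum of the $k$ largest deviations $b_i$. Since $\rho\ge1$, we have $C(P,S)\ge\ell(N,S)$, and hence
$$(\tau/n)D\le W_\tau\le v_1\le v^R\le v^*.\tag{2}$$
Merging two ORs that each have $s(B)\le1/2$ lowers the cost in every scenario. In Sections 2–4 we may therefore assume that $m\le 2D+1\le3D$. Outside Section 5, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

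### 1.2 Literature review

*2SRSSP* goes back to Denton et al. (2010). The `C&CG` algorithm of Zeng and Zhao (2013) was adapted to surgery planning by Neyshabouri and Berg (2017). Goldberg et al. (2025) apply it to a variant with a budget on the total deviation and study the complexity of the separation problem. Bansal et al. (preprint) obtain exact MILPs from a longest path model of the second stage, and also derive a lower bound from the single scenario with the $\tau$ largest deviations.

The problem of choosing $K$ scenarios to maximize the master bound was posed for general robust problems by Goerigk and Kurtz (2022), who prove NP-hardness and give a learning heuristic. Goerigk and Khosravi (2022) reduce explicitly listed scenario sets, with guarantees based on domination between scenarios. Randomized solutions of robust combinatorial problems are studied by Mastin et al. (2014) and Kawase and Sumita (2019).

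The closest general result that we know is the sparse minimax theorem of Althöfer (1994) and Lipton and Young (1994). Applied to *2SRSSP*, it reaches $v^R-\epsilon\rho D$ with $O(\epsilon^{-2}n\ln m)$ scenarios. We remove the dependence on $n$ and $m$. We also prove a converse: subexponentially many scenarios cannot substantially exceed $v^R$. This converse fails for general zero-sum games, as matching pennies shows. We are not aware of earlier versions of either statement.

Our proofs use geometric rounding, convex ordering, Rademacher averages, discrepancy theory and the method of types. These tools are credited where they appear.

### 1.3 Contributions

Our results are as follows:

1. For every instance with $\rho\ge1$ and $D\ge1$, and every $K\ge2$, we prove that
$$-O\Big(D\sqrt{\tfrac{\ln K}{K}}\Big)\ \le\ \frac{v_K-v^R}{\rho}\ \le\ 6\sqrt{D\ln K}+O\big((D\ln 2D)^{2/3}\big).\tag{3}$$
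Both sides are $o(D)$ when $K\to\infty$ and $\ln K=o(D)$.

2. For a fixed mix of finitely many surgery types with positive nominal durations, and with $m$ and $\tau$ proportional to $n$, we give a formula for $\lim v_K/n$ when $K\to\infty$ and $(\ln K)/n$ converges.

3. We show that $\sup v^*/v^R=\rho$. We also solve a family built from the durations and costs of Bansal et al. (preprint), in which 24 surgeries already require at least 2,927 scenarios for a 1% gap.

4. We show that the left side of (3) is best possible up to the factor $\sqrt{\ln K}$, and that the term $\sqrt{D\ln K}$ on the right is best possible up to a constant.

Section 2 reduces an instance to few classes of surgeries. Sections 3 and 4 prove the two sides of (3). Section 5 treats exponentially many scenarios, Section 6 gives the examples, and Section 7 concludes.

## 2 Reduction to few classes of surgeries

In this section, we round the data geometrically, as is usual in approximation schemes for bin packing. The budget makes this possible without any assumption on the durations. Very small deviations contribute little because only $\tau$ of them occur. Very large deviations are so few that they use little of the budget.

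Fix $\epsilon\in(0,1/4]$ and let $H=\{i: b_i>D/(\epsilon\tau)\}$, so that $|H|\le\epsilon\tau$. The *rounded instance* is obtained in four steps:

1. For $i\in H$, replace $(a_i,b_i)$ by $(a_i+b_i,0)$.
2. If $b_i<\epsilon D/\tau$, set $b_i$ to zero.
3. If one of $a_i,b_i$ is less than $\epsilon$ times the other, set it to zero.
4. Round every positive $a_i$ and $b_i$ down to an integer power of $1+\epsilon$.

We mark the quantities of the rounded instance with a bar, and call $i$ *uncertain* if $\bar b_i>0$.

**Lemma 1.** *There are at most $\tau/\epsilon$ uncertain surgeries, and they form $O(\epsilon^{-2}\ln^2(1/\epsilon))$ classes with identical rounded data. For every schedule $P$ and scenario $S$,*
$$C(P,S\cup H)-3\rho\epsilon D\le\bar C(P,S)\le C(P,S\cup H).\tag{4}$$
*Moreover, $v^R-3\rho\epsilon D\le\bar v^R\le v^R+\rho\epsilon D$.*

*Proof.* An uncertain surgery has $b_i\ge\epsilon D/\tau$, which gives the first claim. Its rounded deviation is a power of $1+\epsilon$ in $[\epsilon D/(2\tau),D/(\epsilon\tau)]$. Its ratio $\bar a_i/\bar b_i$ is zero or a power of $1+\epsilon$ in $[\epsilon/2,2/\epsilon]$. This bounds the number of classes.

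After Step 1, the cost equals $C(P,S\cup H)$. Each later step lowers the durations realized under $S$ by at most $\epsilon D$ in total. This proves (4), and the lower bound on $\bar v^R$ follows because $C(P,S)\le C(P,S\cup H)$.

Given $S$, let $S'$ be a uniformly random subset of $S\cup H$ of size $\min\{\tau,|S\cup H|\}$. Each element is omitted with probability at most $\epsilon$. Hence $\bar C(P,S)\le\mathbb E\,C(P,S')+\rho\epsilon D$. Averaging over a random schedule that attains $v^R$ gives the upper bound. □

## 3 Reaching $v^R$ with few scenarios

In this section, we first modify an optimal random scenario so that it extends surgeries in a bounded number of blocks. We then sample from the modified distribution.

### 3.1 Extending surgeries in blocks

We write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$. This order is preserved under scaling and under sums of independent variables. Hoeffding (1963, Theorem 4) shows that $X\preceq Y$ when $X$ and $Y$ are the sums of samples of equal size from a finite population, drawn without and with replacement, respectively.

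**Lemma 2.** *For $\epsilon\in(0,1/4]$, there are $O(\epsilon^{-4})$ disjoint subsets of $N$, called blocks, and a random scenario $S$ that is always a union of blocks, such that $\mathbb E\,C(P,S)\ge v^R-6\rho\epsilon D$ for every schedule $P$.*

*Proof.* We consider two cases.

**Case 1.** $\tau<\epsilon^{-3}$. Fewer than $\epsilon^{-4}$ surgeries have $b_i\ge\epsilon D/\tau$. Make each of them a block, and delete all other surgeries from an optimal random scenario. This loses at most $\rho\epsilon D$.

**Case 2.** $\tau\ge\epsilon^{-3}$. Split each class $N_t$ of uncertain surgeries into as few blocks as possible of size at most $\lfloor\epsilon^3\tau\rfloor$, and let $H$ be one more block. By Lemma 1, there are $O(\epsilon^{-4})$ blocks.

Let $S^0$ be an optimal random scenario for the rounded instance that contains only uncertain surgeries. It remains optimal if we permute each class uniformly at random. We may thus assume that, given the fractions $p_t=|S^0\cap N_t|/|N_t|$, the sets $S^0\cap N_t$ are independent and uniform.

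Condition on these fractions. Let $S^1$ contain each *block* of $N_t$ independently with probability $p_t$. For $B\subseteq N$,
$$|B\cap N_t\cap S^0|\ \preceq\ \mathrm{Bin}(|B\cap N_t|,p_t)\ \preceq\ |B\cap N_t\cap S^1|.$$
The first relation is Hoeffding's theorem. The second follows block by block from $\mathrm{Bin}(k,p)\preceq k\cdot\mathrm{Bin}(1,p)$, which holds because a convex function on $[0,k]$ lies below its chord. Overtime is convex in the load, and the classes are conditionally independent. After removing the conditioning, we obtain
$$\mathbb E\,\bar C(P,S^1)\ge\mathbb E\,\bar C(P,S^0)\ge\bar v^R\qquad\text{for every }P.$$

It remains to restore the budget. Obtain $S^2$ by deleting each block of $S^1$ independently with probability $2\epsilon$. This loses at most $2\rho\epsilon D$ in expectation. Given the fractions $p_t$, the size $|S^2|$ has mean at most $(1-2\epsilon)\tau$ and variance at most $\epsilon^3\tau^2$. By Chebyshev's inequality, it exceeds $(1-\epsilon)\tau$ with probability at most $\epsilon$. In that event we replace $S^2$ by the empty set, losing at most another $\rho\epsilon D$ in expectation.

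Now $S=S^2\cup H$ is a scenario and a union of blocks. Lemma 1 gives $\mathbb E\,C(P,S)\ge\bar v^R-3\rho\epsilon D\ge v^R-6\rho\epsilon D$. □

### 3.2 Sampling block scenarios

**Proposition 1.** *For every $K\ge2$, $\;v_K\ge v^R-O\big(\rho D\sqrt{(\ln K)/K}\big)$.*

*Proof.* Apply Lemma 2 with $\epsilon=\min\{1/4,K^{-1/2}\}$. It gives $Q=O(K^2)$ blocks. Encode its random scenario $S$ by the indicator vector $r\in\{0,1\}^Q$ of the extended blocks, and let
$$\mathcal F=\Big\{r\mapsto(w\cdot r-\beta)^+\ :\ w\ge0,\ \textstyle\sum_q w_q\le1,\ |\beta|\le1\Big\}.$$
An OR with $s(B)\le1$ never has overtime. If $s(B)>1$, its overtime is $s(B)f(r)$ for some $f\in\mathcal F$. To see this, take $\beta=(1-a(B))/s(B)$, and let $w_q$ be the total deviation of the surgeries of $B$ in block $q$, divided by $s(B)$.

Draw independent copies $r^1,\dots,r^K$ of $r$, and set
$$\Delta=\sup_{f\in\mathcal F}\Big(\mathbb Ef(r)-\frac1K\sum_kf(r^k)\Big)\ge0 .$$
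Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. Then
$$\mathbb E\Delta\le\frac2K\,\mathbb E\sup_{f}\sum_k\sigma_kf(r^k)\le\frac2K\,\mathbb E\sup_{w,\beta}\sum_k\sigma_k(w\cdot r^k-\beta)\le\frac{2\sqrt{2\ln(Q+1)}+2}{\sqrt K}.$$
The first inequality is symmetrization, and the second is the contraction inequality for the 1-Lipschitz map $(\cdot)^+$. The third is Massart's lemma for the $Q+1$ extreme choices of $w$, together with $\mathbb E|\sum_k\sigma_k|\le\sqrt K$; see Shalev-Shwartz and Ben-David (2014, Chapter 26).

Fix a sample for which $\Delta\le\mathbb E\Delta$, and let $S_1,\dots,S_K$ be its scenarios. Since $\sum_{B\in P}s(B)=D$, every schedule satisfies
$$\max_kC(P,S_k)\ge\frac1K\sum_kC(P,S_k)\ge\mathbb E\,C(P,S)-\rho D\Delta\ge v^R-\rho D(6\epsilon+\Delta).\qquad\square$$

## 4 Upper bound for $v_K$

In this section, we construct one schedule whose cost is at most about $v^R$ in each of $K$ given scenarios. Drawing from an optimal random schedule is not enough, because its cost need not be concentrated. We instead assemble ORs from different schedules in its support.

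### 4.1 A rounding lemma

The next lemma is a variant of rounding results that combine linear constraints with concentration (N. Bansal 2019). We give a direct proof, using a potential function of the kind found in discrepancy theory (N. Bansal et al. 2022).

**Lemma 3.** *Let $A$ be an $L\times R$ matrix, $\lambda\in[0,1]^R$, and $K\ge2$. Let $u^1,\dots,u^K\in[0,1]^R$ satisfy $u^k\cdot\lambda\le D$. There is $z\in[0,1]^R$ with $Az=A\lambda$, with at most $2L$ fractional entries, and with $u^k\cdot z\ge u^k\cdot\lambda-4\sqrt{D\ln K}$ for all $k$.*

*Proof.* Let $\mathcal Z=\{z\in[0,1]^R:Az=A\lambda\}$. If $\ln K>D/4$, the last requirement is vacuous and any vertex of $\mathcal Z$ will do. Otherwise, let $\gamma=\sqrt{(\ln K)/(4D)}\le1/4$. By continuity and compactness, we may assume that all entries of the $u^k$ are positive. Define
$$\psi_k(z)=\gamma\,u^k\cdot(\lambda-z)+4\gamma^2\sum_j(u^k_j)^2z_j(1-z_j),$$
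and let $z$ minimize $\sum_ke^{\psi_k}$ over $\mathcal Z$. The value at $\lambda$ is at most $Ke^{4\gamma^2D}$. Therefore
$$u^k\cdot(\lambda-z)\le(\ln K)/\gamma+4\gamma D=4\sqrt{D\ln K}.$$

Suppose that $z$ has $F>2L$ fractional entries. For vectors $y$ supported on these entries, put
$$q(y)=\sum_ke^{\psi_k(z)}(\nabla\psi_k(z)\cdot y)^2,\qquad\|y\|_*^2=\gamma^2\sum_ke^{\psi_k(z)}\sum_j(u^k_j)^2y_j^2 .$$
The second derivative of $\sum_ke^{\psi_k}$ at $z$ in direction $y$ is $q(y)-8\|y\|_*^2$.

Since $|\partial_j\psi_k|\le2\gamma u_j^k$, the positive semidefinite form $q$ has trace at most $4F$ with respect to the Euclidean norm $\|\cdot\|_*$. The subspace $Ay=0$ has dimension at least $F-L>F/2$. It therefore contains a vector with $\|y\|_*=1$ and $q(y)<8$. Small steps from $z$ along both $y$ and $-y$ are feasible, and the second derivative is negative. This contradicts the minimality of $z$. □

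### 4.2 Constructing the schedule

**Proposition 2.** *For every $K\ge2$, $\;v_K\le v^R+6\rho\sqrt{D\ln K}+O\big(\rho(D\ln2D)^{2/3}\big)$.*

*Proof.* Fix scenarios $S_1,\dots,S_K$ and $\epsilon\in(0,1/4]$, and pass to the rounded instance. Call a surgery *short* if $\bar b_i=0$ and $\bar a_i\le\epsilon$. Among the other surgeries with $\bar b_i=0$, put those with $\bar a_i>1$ in one class, and group the rest by the value of $\bar a_i$. Together with the classes of Lemma 1, this partitions the surgeries that are not short into classes $N_1,\dots,N_T$, where $T=O(\epsilon^{-2}\ln^2(1/\epsilon))$.

First, we select templates for the ORs. Let $\pi$ permute each class uniformly and independently, fixing the short surgeries. For nonempty $B\subseteq N$, define
$$u^k_B=\mathbb E_\pi\min\{1,\bar\ell(\pi B,S_k)\}.$$
The second expression in (1) shows that $\bar C(\pi P,S)=\bar C(P,\pi^{-1}S)$. Here the surgeries with $\bar a_i>1$ and $\bar b_i=0$ are interchangeable because each of them fills its OR.

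Take a random schedule that attains $\bar v^R$, and let $\lambda_B$ be the probability that it contains the set $B$. Averaging over this schedule and over $\pi$ gives
$$\sum_B\lambda_B+\rho\big[\bar\ell(N,S_k)-u^k\cdot\lambda\big]\le\bar v^R,\qquad u^k\cdot\lambda\le D.\tag{5}$$

Apply Lemma 3 with $T+2$ rows. The column of $B$ consists of the number 1, the counts $|B\cap N_t|$, and the total duration of the short surgeries in $B$. Let $\mathcal B=\{B:z_B=1\}$. Then $|\mathcal B|\le\sum_B\lambda_B\le m$, and
$$\sum_{B\in\mathcal B}u_B^k\ge u^k\cdot\lambda-4\sqrt{D\ln K}-2(T+2).\tag{6}$$
The sets in $\mathcal B$ may overlap. However, together they request no more surgeries from any class, and no more short duration, than is available.

Second, we fill one OR for each $B\in\mathcal B$. We go through these ORs in turn, adding short surgeries for as long as the requested short duration is not exceeded. Each OR receives its request up to an error of $\epsilon$. We then order each class $N_t$ uniformly at random and deal $|B\cap N_t|$ of its surgeries to the OR of $B$.

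Let $Y_k$ be the sum of $\min\{1,\text{load under }S_k\}$ over these ORs. Apart from short surgeries, the content of the OR of $B$ has the same distribution as $\pi B$. Since $m\le3D$,
$$\mathbb EY_k\ge\sum_{B\in\mathcal B}u^k_B-3\epsilon D.\tag{7}$$

Exchanging two surgeries of a class with deviation $\bar b$ changes $Y_k$ by at most $\min\{1,\bar b\}$. Revealing the random orders one entry at a time thus gives a martingale whose squared increment bounds sum to at most $\sum_i\min\{1,\bar b_i\}^2\le D$. By the Azuma–Hoeffding inequality,
$$\Pr\big[Y_k\le\mathbb EY_k-2\sqrt{D\ln K}\big]\le K^{-2}.$$
Hence some outcome avoids all $K$ of these events.

Finally, we put all remaining surgeries in the first OR, opening one if $\mathcal B$ is empty, and close any empty OR. No $Y_k$ decreases, and at most $\sum_B\lambda_B$ ORs are open because this sum is at least 1. By (1) and (5)–(7), the resulting schedule satisfies
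$$\bar C(P,S_k)\le\bar v^R+\rho\big(6\sqrt{D\ln K}+3\epsilon D+2T+4\big)\qquad\text{for all }k.$$
Lemma 1 then gives $C(P,S_k)\le v^R+\rho\big(6\sqrt{D\ln K}+7\epsilon D+2T+4\big)$. The choice $\epsilon=\min\{1/4,\,D^{-1/3}\ln^{2/3}(2D)\}$ completes the proof. □

### 4.3 Consequences for `C&CG`

Propositions 1 and 2 prove (3). Combining them with (2) gives relative bounds.

**Corollary 1.** *There is an absolute constant $c$ with the following property. Suppose that $\tau\ge\xi n$ with $\xi>0$. Let $\eta\in(0,1/2]$ and $\delta=\eta\xi/\rho$.*

*(i) If $K\ge c\,\delta^{-2}\ln(1/\delta)$, then $v_K\ge(1-\eta)v^R$.*

*(ii) If $D\ge c\,\delta^{-3}\ln^2(1/\delta)$ and $K\le\exp(\delta^2D/144)$, then $v_K\le(1+\eta)v^R$.*

`C&CG` can stop at relative gap $\epsilon_0$ only when its master bound is at least $(1-\epsilon_0)v^*$. If this target exceeds $(1+\eta)v^R$ and $D$ is as in (ii), then more than $\exp(\delta^2D/144)$ scenarios are needed, for any warm start and any separation rule. If the target is at most $(1-\eta)v^R$, then a number of scenarios that depends only on $\delta$ certifies it.

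## 5 Lower bounds from exponentially many scenarios

In this section, we determine how $v_K$ passes from $v^R$ to $v^*$. Fix $\rho$ and finitely many types $(a_t,b_t)$ with $a_t>0$. Fix also positive rational numbers $\alpha_t$, $\nu$ and $\xi\le1$, with $\sum_t\alpha_t=1$. We consider the instances with $\alpha_tn$ surgeries of type $t$, $m=\nu n$ and $\tau=\xi n$, for those $n$ that make these numbers integers. Implied constants may depend on the fixed data.

Let $J=\lceil1/\min_ta_t\rceil$. A *configuration* $c$ is either a *room*, which is a list of between 1 and $J$ types, or an *overflow*, which is a single type. For a set $\omega$ of extended positions of $c$, let $g_{c\omega}$ be $1+\rho(\text{load}-1)^+$ for a room, and $\rho\cdot\text{load}$ for an overflow. Let $n_t(c)$ and $n_t(c,\omega)$ count the positions of type $t$ in $c$ and in $\omega$.

Let $\mathcal Y$ be the polytope of vectors $y=(y_{c\omega})\ge0$ that, with $\lambda_c(y)=\sum_\omega y_{c\omega}$, satisfy
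$$\sum_cn_t(c)\lambda_c(y)=\alpha_t\ \ \forall t,\qquad\sum_{c\text{ room}}\lambda_c(y)\le\nu,\qquad\sum_{c,\omega}|\omega|\,y_{c\omega}\le\xi .$$
Write $h(p)=-p\ln p-(1-p)\ln(1-p)$, and define
$$p_t(y)=\frac1{\alpha_t}\sum_{c,\omega}n_t(c,\omega)y_{c\omega},\qquad I(y)=\sum_t\alpha_th(p_t(y))+\sum_{c,\omega}y_{c\omega}\ln\frac{y_{c\omega}}{\lambda_c(y)},$$
where terms with $y_{c\omega}=0$ vanish. The function $I$ is continuous on $\mathcal Y$. It is the relative entropy of $y$ with respect to extending all positions independently with probabilities $p_t(y)$. Finally, let
$$\Psi(\lambda,\theta)=\max\{g\cdot y: y\in\mathcal Y,\ \lambda(y)=\lambda,\ I(y)\le\theta\},\qquad\Phi(\theta)=\inf_{\lambda\in\lambda(\mathcal Y)}\Psi(\lambda,\theta).$$

The following proof adapts the type covering argument of rate-distortion theory (Csiszár and Körner 2011).

**Proposition 3.** *For these instances, if $K_n\to\infty$ and $(\ln K_n)/n\to\theta\in[0,\infty)$, then $v_{K_n}/n\to\Phi(\theta)$. Moreover, $v^R/n\to\Phi(0)$ and $v^*/n\to\Phi(\ln2)$.*

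*Proof.* A *plan* is a partition of $N$ into copies of configurations, with at most $m$ rooms. Any $J$ surgeries fill an OR, so every schedule gives a plan with the same costs: we declare the surgeries beyond the first $J$ in each OR to be overflow. Conversely, placing all overflow in one OR raises the cost of a plan by at most 1. We may therefore work with plans.

A plan and a scenario have *statistics* $y\in\mathcal Y$ if $ny_{c\omega}$ copies of $c$ have exactly the positions $\omega$ extended. Their cost is then $n\,g\cdot y$. Fix a plan with $n\lambda_c(y)$ copies of each $c$. Among the scenarios with $n\alpha_tp_t(y)$ surgeries of each type $t$, the fraction with statistics $y$ is
$$\prod_c\frac{(n\lambda_c(y))!}{\prod_\omega(ny_{c\omega})!}\Big/\prod_t\binom{n\alpha_t}{n\alpha_tp_t(y)}=e^{-nI(y)+O(\ln n)},\tag{8}$$
by Stirling's formula. By symmetry, (8) is also the probability of statistics $y$ when one such scenario is fixed and the plan is permuted uniformly within types.

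First, we prove the upper bound. Fix $\lambda\in\lambda(\mathcal Y)$. Take $\lfloor n\lambda_c\rfloor$ copies of each room $c$, declare the other surgeries overflow, and permute uniformly within types. There are polynomially many possible statistics. By (8) and a union bound, for any $K_n$ scenarios there is an outcome in which each of them has $I(y)\le(\ln K_n+O(\ln n))/n$. Compactness of $\mathcal Y$ and continuity of $I$ give $\limsup v_{K_n}/n\le\Psi(\lambda,\theta)$. Taking the infimum over $\lambda$ gives the bound $\Phi(\theta)$.

Second, we prove the lower bound for $\theta>0$. Fix $\delta\in(0,1)$. Given a plan with frequencies $\lambda$, let $y$ attain $\Psi(\lambda,\theta)$. Let $y^0$ have the same $\lambda$ and $p_t$, with independent extensions, so that $I(y^0)=0$. For fixed $\lambda$ and $p_t$, the function $I$ is convex. Hence $y'=(1-\delta)y+\delta y^0$ satisfies
$$I(y')\le(1-\delta)\theta,\qquad g\cdot y'\ge(1-\delta)\Phi(\theta).$$
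Round the entries of $y'$ with $\omega\ne\emptyset$ down to multiples of $1/n$, and move the remainders to $\omega=\emptyset$. This gives the statistics of an actual scenario, and changes $I$ and $g\cdot y'$ by $o(1)$, uniformly over plans.

Draw a scenario by choosing its type counts uniformly among the polynomially many feasible vectors, and then choosing uniformly among the sets with those counts. By (8), for every plan, it has the statistics just constructed with probability at least $e^{-(1-\delta)\theta n-o(n)}$. The probability that $K_n$ independent draws all miss them is at most $\exp(-e^{\delta\theta n-o(n)})$. There are only $e^{O(n\ln n)}$ plans, so some sample succeeds against all of them. Letting $\delta\to0$ gives $\liminf v_{K_n}/n\ge\Phi(\theta)$.

Third, let $\theta=0$. Since $D$ is proportional to $n$, (3) gives $v_{K_n}=v^R+o(n)$. For $\theta'>0$, Proposition 2 with $K=\lceil e^{\theta'n}\rceil$ and the preceding step give
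$$\liminf v^R/n\ge\Phi(\theta')-O(\sqrt{\theta'})\ge\Phi(0)-O(\sqrt{\theta'}).$$
Letting $\theta'\to0$ and using the upper bound settles this case and the claim on $v^R$. The claim on $v^*$ is the case $K_n=2^n$. □

Thus, on the plateau, the adversary can in effect extend surgeries only independently. Each further unit of relative entropy per surgery costs a factor $e^n$ in scenarios.

## 6 Height of the plateau and strength of the bounds

### 6.1 The gap between $v^R$ and $v^*$

The next result gives a gap for heterogeneous instances. When surgeries are short and enough ORs are available, $v^R$ reflects a budget of $\tau$, whereas $v^*$ reflects a budget of at least about $\rho\tau$.

**Proposition 4.** *Let $k=\min\{n,\lfloor\rho\tau\rfloor\}$. Then $v^*\ge W_k-\rho$. If $m\ge\lceil W_\tau\rceil$ and $s_i\le\sigma$ for all $i$, then $v^R\le\lceil W_\tau\rceil(1+\rho\sqrt\sigma/2)$. For fixed $\rho\ge 1$, the supremum of $v^*/v^R$ over all instances is $\rho$.*

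*Proof.* Let $S^\circ$ consist of $k$ surgeries with the largest deviations. Given $P$, put $o_B=(\ell(B,S^\circ)-1)^+$ and $k_B=|B\cap S^\circ|$, so that $|P|+\sum_Bo_B\ge W_k$. An OR with $k_B=0$ has overtime $o_B$ without any use of the budget.

Go through the other ORs in non-increasing order of $o_B/k_B$, extending $B\cap S^\circ$ until the budget is exhausted. If the last OR receives only a fraction $\phi$ of its $k_B$ extensions, use the largest ones. Its load is then at least $\phi\,\ell(B,S^\circ)$, so its overtime is at least $\phi o_B-1$. The total overtime is therefore at least $(\tau/k)\sum_Bo_B-1$. Since $\rho\tau\ge k$, the cost is at least $W_k-\rho$.

For the second claim, assign the surgeries independently and uniformly to $\lceil W_\tau\rceil$ ORs. In any scenario, each load has mean at most 1 and variance at most $\sigma$. Its expected overtime is thus at most $\sqrt\sigma/2$.

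Opening a single OR shows that $v^*\le\rho\max\{1,W_\tau\}\le\rho v^R$. Conversely, take $a_i=0$, $b_i=\sigma$ and $m=n=\lceil\rho\tau\rceil$, and let $\sigma\to0$ and $\sigma\tau\to\infty$. The first two claims give $v^*/v^R\to\rho$. □

### 6.2 A family based on the orthopedic data

We next fix each duration at its mean in the instance generator of Bansal et al. (preprint).

**Proposition 5.** *Let $m$ be even, $n=2m$, $\tau=m$, $d_i^l=221$, $d_i^\circ=156$, $U=480$, $c^f=1$ and $c^\circ=\chi\ge1/120$. Then*
$$v_1=m(1+118\chi),\qquad v^R=v_1+38\chi\,\frac{m(m-1)}{4m-2},\qquad v^*=m(1+137\chi).$$
*For an integer $0\le z\le m/2$, the least $K$ with $v_K\ge v_1+38\chi z$ lies between $1/q(z)$ and $\lceil n\ln n/q(z)\rceil$, where*
$$q(z)=\binom{2m}{m}^{-1}\sum_{j=z}^{m/2}\frac{m!\;2^{m-2j}}{j!\,j!\,(m-2j)!}.$$

*Proof.* By monotonicity, we consider only scenarios of size $m$. Their total duration is $598m$ minutes. A schedule that leaves $e$ ORs closed costs
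$$m(1+118\chi)+(480\chi-1)e+\chi\cdot(\text{idle minutes in the open ORs}).$$
Each closed OR contributes at least $360\chi$ to the last two terms. Each OR with one surgery contributes at least $103\chi$. An OR with two surgeries contributes $38\chi$ if neither is extended, and zero otherwise.

Suppose that $f$ ORs hold one surgery. Then at most $2e+f$ ORs hold more than two. We can make all ORs hold two surgeries by rearranging at most $3e+2f$ of them. Since $38(3e+2f)\le360e+103f$, this raises the cost in no scenario. We may thus restrict attention to pairings of the surgeries.

A pairing costs $m(1+118\chi)+38\chi Z$, where $Z$ counts its pairs with no extension. Against a single scenario, some pairing has $Z=0$. Against any pairing, the largest value of $Z$ is $m/2$. If either the pairing or the scenario is uniformly random, then $\Pr[Z\ge z]=q(z)$ and $\mathbb EZ=m(m-1)/(4m-2)$. This gives the three values.

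If $Kq(z)<1$, a random pairing has $Z<z$ in all $K$ scenarios with positive probability. If $Kq(z)\ge n\ln n$, then $K$ random scenarios all have $Z<z$ for a given pairing with probability at most $n^{-n}$, and there are fewer than $n^n$ pairings. □

For $\chi=1/30$, the relative gap $(v^*-v^R)/v^*$ tends to $9.5/167\approx5.7\%$. For $n=24$, we have $v^*=66.8$, and the next lower master value is about $65.53$. A 1% gap therefore requires at least $\lceil\binom{24}{12}/\binom{12}{6}\rceil=2{,}927$ scenarios. Since $1/q(5)>40$, any 40 scenarios leave a gap above 3.7%.

### 6.3 Tightness of the rates in (3)

**Proposition 6.** *(i) For the instances of Proposition 5 and $m^{12}\le K\le2^m$, we have $v_K-v^R=\Omega(\rho\sqrt{D\ln K})$.*

*(ii) For every $K$, there are instances with $\rho=4$, $\tau=n/2$ and arbitrarily large $D$ for which $v^R-v_K=\Omega(D/\sqrt K)$.*

*Proof.* For (i), the range of $K$ forces $m>64$. Let $x=\sqrt{(m\ln K)/32}\in[2,m/4]$ and $z=\lfloor m/4+x\rfloor$. The entropy bound for multinomial coefficients and the inequality $\ln2-h(1/2+p)\le4p^2$ give
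$$q(z)\ge(m+1)^{-3}e^{-m(\ln2-h(2z/m))}\ge(m+1)^{-3}e^{-16x^2/m}=(m+1)^{-3}K^{-1/2}.$$
As $\sqrt K\ge m^6\ge(m+1)^3\,n\ln n$, Proposition 5 yields $v_K\ge v_1+38\chi z\ge v^R+38\chi(x-1)$. The claim follows because $\rho=480\chi$ and $D$ is proportional to $m$.

For (ii), let $w$ be a positive integer and $m$ a large power of 2. Take $n=2wm$, $\tau=wm$, $a_i=0$ and $b_i=1/w$, so that $D=2m$. If $|S|=\tau$, the total load is $m$, and
$$C(P,S)=m+(m-|P|)+\frac2w\sum_{B\in P}\big||B\cap S|-w\big|.$$
Let $S$ be uniform among the sets of size $\tau$. There is an absolute constant $c_1\in(0,1/2]$ such that, for all large $m$, every $B$ satisfies $\mathbb E\big||B\cap S|-w\big|\ge c_1\sqrt w$. If $|B|\le w$ or $|B|\ge3w$, this follows from Jensen's inequality. Otherwise, as $m\to\infty$, the count $|B\cap S|$ converges in distribution to $\mathrm{Bin}(|B|,1/2)$, whose point probabilities are $O(w^{-1/2})$. Hence $v^R\ge m+c_1m/\sqrt w$.

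By Spencer (1985), for any $K$ subsets of a finite set, that set can be split in two so that the two parts of each subset differ in size by at most $c_2\sqrt K$, where $c_2$ is absolute. We split recursively, as in Doerr and Srivastav (2003), until there are $m$ parts. Each part then has at most $w+c_2\sqrt K$ surgeries of each of the $K$ scenarios. Thus $v_K\le m+4c_2m\sqrt K/w$. Taking $w=\lceil(8c_2/c_1)^2K\rceil$ gives $v^R-v_K\ge c_1m/(2\sqrt w)$. □

## 7 Conclusion

For large instances of *2SRSSP* with a fixed cost ratio and budget fraction, the best bound from any subexponential number of scenarios is asymptotically at most the randomized value. A constant number of scenarios approaches that value. A gap between $v^R$ and $v^*$ must therefore be closed by exponentially many scenarios or by other means, such as the longest path constraints of Bansal et al. (preprint). This supports their use of a fixed scenario pool inside an exact formulation.

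Our results concern the bounds of the scenario master problem. They do not bound the running time of the monolithic MILPs, and the constants in (3) are too large to be informative for 25 surgeries. Three questions remain open: whether the factor $\sqrt{\ln K}$ on the left of (3) is needed, whether the term $(D\ln2D)^{2/3}$ can be reduced, and how quickly the scenarios of Proposition 1 can be computed.

## References

Althöfer I (1994) On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199:339–355.

Bansal A, Richard JP, Berg BP, Huang YL (preprint) Mixed integer linear programming formulations for robust surgery scheduling.

Bansal N (2019) On a generalization of iterated and randomized rounding. *Proceedings of STOC 2019*.

Bansal N, Laddha A, Vempala SS (2022) A unified approach to discrepancy minimization. *Proceedings of APPROX/RANDOM 2022*.

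Csiszár I, Körner J (2011) *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. (Cambridge University Press).

Denton BT, Miller AJ, Balasubramanian HJ, Huschka TR (2010) Optimal allocation of surgery blocks to operating rooms under uncertainty. *Operations Research* 58(4):802–816.

Doerr B, Srivastav A (2003) Multicolour discrepancies. *Combinatorics, Probability and Computing* 12(4):365–399.

Goerigk M, Khosravi M (2022) Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499.

Goerigk M, Kurtz J (2022) Data-driven prediction of relevant scenarios for robust combinatorial optimization. arXiv:2203.16642.

Goldberg N, Poss M, Marmor YN (2025) Robust extensible bin packing and a convex knapsack problem. arXiv:2510.23765.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

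Kawase Y, Sumita H (2019) Randomized strategies for robust combinatorial optimization. *Proceedings of AAAI 2019*.

Lipton RJ, Young NE (1994) Simple strategies for large zero-sum games with applications to complexity theory. *Proceedings of STOC 1994*.

Mastin A, Jaillet P, Chin S (2014) Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043.

Neyshabouri S, Berg BP (2017) Two-stage robust optimization approach to elective surgery and downstream capacity planning. *European Journal of Operational Research* 260(1):21–40.

Shalev-Shwartz S, Ben-David S (2014) *Understanding Machine Learning: From Theory to Algorithms* (Cambridge University Press).

Spencer J (1985) Six standard deviations suffice. *Transactions of the American Mathematical Society* 289(2):679–706.

Zeng B, Zhao L (2013) Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters* 41(5):457–461.
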